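# A Smoothness Threshold for Finite-Scenario Multiplier Characterizations of Robust Best Approximations under Uncertain Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ consist of the points $y$ of a closed convex set $C$ in a separable Hilbert space that satisfy $\langle a_i(v),y\rangle\le\beta_i(v)$, $i=1,\dots,m$, for all scenarios $v$ in compact subsets of $\mathbb R^k$. When the data depend nonlinearly on $v$, a Lagrange multiplier characterization of the best approximation from $K$ may need infinitely many scenarios. We ask whether the targets for which this happens are exceptional. Assume that the $\beta_i$ are continuous and that the robust Slater condition and the strong conical hull intersection property (strong CHIP) hold. We prove that these targets form a Haar null set whenever the $a_i$ are of class $C^s$ with $s>k/2$. The conclusion can fail for every $k$ and every $s<k/2$, and also for $k=1$, $s=1/2$. The endpoint remains open for $k\ge2$. The positive result extends to convex functions of finitely many such linear functionals. Even with $C^\infty$ dependence on $v$, it fails for general convex constraints, and it has no analogue for Baire category. As an application, we obtain a finite positive-part formula for almost all robust shape-preserving interpolants under the same smoothness and a strict feasibility condition.

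**Key words.** Robust optimization, best approximation, Lagrange multipliers, nonconcave uncertainty, Haar null sets, shape-preserving interpolation

## 1 Introduction

In the robust approach to data uncertainty [1], a target $x$ in a Hilbert space $X$ is approximated from the set
$$K:=C\cap D,\qquad D:=\{y\in X: g_i(y,v)\le0,\ \forall v\in\mathcal V_i,\ i=1,\dots,m\},$$
where $C$ is closed and convex and each $g_i(\cdot,v)$ is convex. A point $x_0\in K$ is certified to be the best approximation $P_K(x)$ by a relation
$$x_0=P_C\Big(x-\sum_{j=1}^N\lambda_jl_j\Big),\quad \lambda_j\ge0,\quad v_j\in\mathcal V_{i_j},\quad g_{i_j}(x_0,v_j)=0,\quad l_j\in\partial g_{i_j}(\cdot,v_j)(x_0).\tag{1.1}$$
Such a relation also shows that all but $N$ of the scenario constraints can be discarded without changing the solution. Let $N(x)$ be the least $N\ge0$ for which (1.1) holds with $x_0=P_K(x)$, and put $N(x)=\infty$ if there is none.

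Jeyakumar, Wang and Li [9] proved that the strong CHIP yields (1.1) with one scenario per constraint when their characteristic cone is closed and convex. This covers constraints that are concave on convex compact uncertainty sets and satisfy the robust Slater condition. Their Example 3.1 shows that one scenario may not suffice without concavity. That example is planar, and a second scenario repairs it. In $\mathbb R^n$, the classical reduction theorems give $N(x)\le n$ under a constraint qualification [10, 13]. Representer theorems [4] likewise rely on a finite number of measurements. In infinite dimensions, the available multipliers are measures on the uncertainty set (see, e.g., [7]).

This leads to the question studied here. *In an infinite-dimensional space, and without concavity, do finitely many scenarios restore the multiplier characterization, at least for almost every target?* We understand "almost every" in the translation-invariant sense of Christensen [5] and Hunt, Sauer and Yorke [8].

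The answer depends on how the smoothness of the data compares with the number of uncertain parameters. Consider $g_i(y,v)=\langle a_i(v),y\rangle-\beta_i(v)$ on a separable space, with compact $\mathcal V_i\subset\mathbb R^k$ and continuous $\beta_i$, under the robust Slater condition and the strong CHIP.

* If the $a_i$ are of class $C^s$ with $s>k/2$, then $N(x)<\infty$ outside a Haar null set (Theorem 3.2).
* For every $k$ and every $s<k/2$, this fails for some single constraint (Theorem 4.1). For $k=1$, it fails at $s=1/2$ for an integral with an uncertain endpoint (Theorem 5.2).

We also show that $C^\infty$ dependence on $v$ does not suffice if arbitrary convex constraints are allowed (Theorem 4.2), or if Haar null sets are replaced by meagre sets (Example 3.1).

The positive result uses a known principle: for a Gaussian target, the expected dimension of the face containing the nearest point is controlled by a Gaussian width. Forms of it occur in Gaussian Steiner formulas [11, 15] and in degrees-of-freedom formulas [12]. Its use in infinite dimensions goes back to Tsirelson's work on estimation in white noise [14]. White noise is not an element of $X$, so those results do not decide our question. We adapt the principle to $X$-valued perturbations and an arbitrary set $C$, and construct a suitable perturbation from the data. The negative results need a different argument, since they must exclude every probability measure, Gaussian or not. To our knowledge, neither the question nor the threshold has appeared before.

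The paper is organized as follows. Section 2 collects definitions and auxiliary facts. Section 3 proves the finite-scenario characterization, and Section 4 shows that its assumptions are needed. Section 5 treats shape-preserving interpolation. Section 6 lists the remaining questions.

## 2 Preliminaries

Throughout, $X$ is a separable real Hilbert space, $\mathcal V_i\subset\mathbb R^{k_i}$ is nonempty and compact, and $K\ne\emptyset$. Each $g_i:X\times\mathcal V_i\to\mathbb R$ is convex in the first variable and continuous in each variable. Thus
$$G(y):=\max_i\max_{v\in\mathcal V_i}g_i(y,v)$$
is a continuous convex function. We write $W^\circ$ for the polar cone of $W$. For a closed convex set $W$ and $x_0\in W$, we have $x_0=P_W(x)$ exactly when $x-x_0\in(W-x_0)^\circ$ [6]. In particular, (1.1) and $x_0\in K$ always imply $x_0=P_K(x)$.

The pair $\{C,D\}$ has the *strong CHIP* at $x_0\in K$ if $(K-x_0)^\circ=(C-x_0)^\circ+(D-x_0)^\circ$. It has the strong CHIP if this holds at all points of $K$. The *robust Slater condition* requires $G(x^*)<0$ for some $x^*\in X$. It gives
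$$(D-x_0)^\circ=\{\lambda l:\lambda\ge0,\ l\in\partial G(x_0),\ \lambda G(x_0)=0\},\tag{2.1}$$
and it implies the strong CHIP if $x^*\in C$ (see [17]).

**Definition 2.1. (Haar Null Sets)** [5, 8] *A subset of $X$ is Haar null if it lies in a Borel set $E$ for which some Borel probability measure $\nu$ satisfies $\nu(E-x)=0$ for all $x\in X$.*

Hence a set is not Haar null if, for every $\nu$, it contains a translate of a Borel set of positive $\nu$-measure.

Let $\gamma_1,\gamma_2,\dots$ be independent standard normal variables. For $c\in\ell^2$ and $S'\subset\ell^2$, put
$$\gamma(c):=\sum_n\gamma_nc_n,\qquad \operatorname{gw}(S'):=\sup\Big\{\mathbb E\max_{c\in F}|\gamma(c)|:F\subset S'\text{ finite}\Big\}.$$

**Definition 2.2. (Thin Sets)** *A set $S\subset X$ is thin if $S\subset T(S')$ for a Hilbert–Schmidt operator $T:\ell^2\to X$ and a set $S'$ with $\operatorname{gw}(S')<\infty$.*

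Finite unions of thin sets are thin, by taking direct sums. The width $\operatorname{gw}$ is unchanged on passing to the closed absolutely convex hull. By independence and Jensen's inequality, it does not increase under orthogonal projection. Sets of finite width are bounded. After enlarging a thin set, we may therefore assume that
$$S=T(S'),\qquad S'\subset(\ker T)^\perp\ \text{ is bounded, closed and absolutely convex}.\tag{2.2}$$
Then $S$ is compact. To $T$ we attach the $X$-valued Gaussian vector $\xi_T:=\sum_n\gamma_nTe_n$, where $(e_n)$ is the standard basis.

Let $s>0$, and let $d$ be the integer with $d<s\le d+1$. A map $a:\mathcal V\to X$ is *of class $C^s$* if it extends to a closed cube containing $\mathcal V$ with continuous derivatives up to order $d$, those of order $d$ being Hölder continuous with exponent $s-d$.

Our examples use nested bump functions, in the tradition of Whitney [16]. Fix integers $k\ge1$ and $L\ge2$, and consider words $w$ over $\{1,\dots,L^k\}$, with length $|w|$. Put $Q_\emptyset=[0,1]^k$. Split $Q_w$ into $L^k$ congruent cubes $R_{wj}$, and let $Q_{wj}$ be concentric with $R_{wj}$ and have half its side. Put $\psi_\emptyset=1$. For $w\ne\emptyset$, rescale one fixed $C^\infty$ function to obtain $\psi_w:\mathbb R^k\to[0,1]$ that equals $1$ on $Q_w$ and is supported in the interior of $R_w$. The following properties hold.

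* **(B1)** $|\partial^\alpha\psi_w|\le c_\alpha(2L)^{|\alpha||w|}$ for every multi-index $\alpha$.
* **(B2)** For each $v$, the words with $\psi_w(v)>0$ are the initial segments of one finite or infinite word. Moreover, $\psi_w(v)=1$ for all of them except possibly the longest.
* **(B3)** Every finite or infinite word arises in (B2) from some $v\in[0,1]^k$ at which all nonzero values equal $1$.

For (B3), take a vertex of $Q_w$, or the common point of a nested sequence of cubes.

## 3 Finite-Scenario Characterizations under Uncertainty

We start with an example showing that smoothness cannot give $N(x)<\infty$ for all targets, or even for topologically generic ones.

**Example 3.1. (Failure on a Dense $G_\delta$ Set)** Let $C=X=\ell^2$, with basis $e_0,e_1,\dots$. Take $k=1$, $L=2$ and $\varepsilon_n=2^{-n^2}$. For $v\in[0,1]$, put
$$g(y,v)=\langle a(v),y\rangle,\qquad a(v)=e_0+\sum_{n\ge1}\varepsilon_n\Big(\sum_{|w|=n}(-1)^{w_n}\psi_w(v)\Big)e_n.$$
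The map $a$ is $C^\infty$ by (B1), and $-e_0$ is a Slater point. By (B2) and (B3),
$$K=\Big\{y:y_0+\sum_{n\ge1}\varepsilon_n|y_n|\le0\Big\},\qquad K^\circ=\{u:|u_n|\le\varepsilon_nu_0,\ n\ge1\}.$$
Write $u=x-P_K(x)$. If $N(x)<\infty$, then (B2) shows that the sequence $(u_n/\varepsilon_n)$ takes only finitely many values.

Let $x\notin K$ be finitely supported. Then $P_K(x)$ and $u$ are finitely supported, and $u_0>0$. For large $p$, the vector $z=u_0\sum_{n>p}\varepsilon_ne_n/n$ satisfies $u+z\in K^\circ$ and $z\perp P_K(x)$. So $P_K(x+z)=P_K(x)$ and $N(x+z)=\infty$.

Each set $\{N\le n\}$ is closed, because $[0,1]$ is compact and $\sum_j\lambda_j=u_0\le\|x\|$ in (1.1). Thus $\{N=\infty\}$ is a dense $G_\delta$ subset of $X\setminus K$.

We now turn to measure. The first lemma adapts the Steiner-formula argument mentioned in the Introduction to finitely many affine functions and a penalized version of $C$.

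**Lemma 3.1.** *Let $T:\ell^2\to X$ be Hilbert–Schmidt, $c_1,\dots,c_J\in(\ker T)^\perp$, $b_1,\dots,b_J\in\mathbb R$ and $p>0$. Put*
$$h(y)=\max_j\{\langle Tc_j,y\rangle-b_j\},\qquad \Phi(y)=y+p(y-P_C(y)).$$
*For each $x$ there is a unique $y$ with $x\in\Phi(y)+\partial h(y)$. The number $r(x):=\dim\partial h(y)$ satisfies*
$$\mathbb E\,r(\bar x+\xi_T)\le\mathbb E\max_j\gamma(c_j)\qquad\text{for all }\bar x\in X.$$

*Proof.* The map $\Phi$ is the gradient of $\frac12\|\cdot\|^2+\frac p2d(\cdot,C)^2$, so
$$\langle\Phi(y)-\Phi(y'),y-y'\rangle\ge\|y-y'\|^2.\tag{3.1}$$
For $t>0$, strongly convex minimization gives a unique $y=y_t(x)$ with $x\in\Phi(y)+t\partial h(y)$, and $y_t$ is continuous. Let $I(y)$ be the set of indices attaining the maximum in $h(y)$.

Let $H=\operatorname{span}\{c_j\}$, on which $T$ is injective. Write $\xi_T=\xi'+TZ$, where $Z$ is a standard Gaussian vector in $H$, independent of $\xi'$, with $\langle Z,c_j\rangle=\gamma(c_j)$. We condition on $x':=\bar x+\xi'$.

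For a nonempty index set $I$, let $\Delta_I=\operatorname{co}\{c_j:j\in I\}$ and $L_I=\operatorname{span}(\Delta_I-\Delta_I)$. Put
$$Y_I=\{z\in H:x'+Tz=\Phi(y)\text{ for some }y\text{ with }I(y)=I\}.$$
Since $\partial h(y)=T\Delta_{I(y)}$, we have
$$E_I^t:=\{z\in H:I(y_t(x'+Tz))=I\}=Y_I+t\Delta_I.$$
For each $t$, these Borel sets partition $H$.

The set $Y_I$ meets each coset of $L_I$ at most once. Indeed, let $z,z'\in Y_I$ correspond to $y,y'$, with $z-z'\in L_I$. Since $I(y)=I(y')=I$, the vector $y-y'$ is orthogonal to $TL_I$, which contains $\Phi(y)-\Phi(y')$. By (3.1), $y=y'$, and so $z=z'$.

Let $\Pi$ be the orthogonal projection of $H$ onto $L_I^\perp$. It is constant on $\Delta_I$ and injective on $Y_I$. Denote its inverse on $\Pi Y_I$ by $\pi\mapsto z_\pi$. The nonempty fibres of $E_I^t$ are the sets $z_\pi+t\Delta_I$. Fubini's theorem gives, for Borel $f\ge0$,
$$\int_{E_I^t}f(z)\,dz=t^{\dim L_I}\int_{\Pi Y_I}\int_{\Delta_I}f(z_\pi+tq)\,dq\,d\pi,\tag{3.2}$$
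where zero-dimensional Lebesgue measure is a unit mass.

Define the continuous map $q:H\to\operatorname{co}\{c_j\}$ by $Tq(z)=x'+Tz-\Phi(y_1(x'+Tz))$. Let $\phi$ be the standard Gaussian density on $H$. Applying (3.2) with parameters $t$ and $1$, we get
$$\int_{E_I^t}\phi(z)\,dz=t^{\dim L_I}\int_{E_I^1}\phi\big(z+(t-1)q(z)\big)\,dz.$$
On $E_I^1$ we have $r(x'+Tz)=\dim L_I$. Summing over $I$ yields
$$1=\mathbb E\exp\Big(r(x'+TZ)\log t-(t-1)\langle Z,q(Z)\rangle-\tfrac12(t-1)^2\|q(Z)\|^2\Big).$$
For $t>1$, Jensen's inequality gives
$$\mathbb E\,r(x'+TZ)\log t\le(t-1)\,\mathbb E\max_j\gamma(c_j)+\tfrac12(t-1)^2\max_j\|c_j\|^2.$$
Divide by $t-1$, let $t\downarrow1$, and average over $x'$. □

For a nonempty compact set $\Gamma\subset X\times\mathbb R$, put $h_\Gamma(y)=\max_{(a,b)\in\Gamma}\{\langle a,y\rangle-b\}$. Call the maximizing pairs *active* at $y$. Let $n_\Gamma(x)\in\{1,2,\dots,\infty\}$ be the least $n$ for which there exist $y$, pairs $(a_j,b_j)\in\Gamma$ active at $y$, and weights $\theta_j\ge0$ such that
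$$y=P_C\Big(x-\sum_{j=1}^n\theta_ja_j\Big),\qquad\sum_{j=1}^n\theta_j=1.\tag{3.3}$$
Such a $y$ is necessarily the unique minimizer of $\frac12\|\cdot-x\|^2+h_\Gamma$ over $C$. By compactness, the sets $\{n_\Gamma\le n\}$ are closed.

**Lemma 3.2.** *Let $T:\ell^2\to X$ be Hilbert–Schmidt and $S'\subset(\ker T)^\perp$. If $\Gamma\subset T(S')\times\mathbb R$ is nonempty and compact, then $\mathbb E\,n_\Gamma(\bar x+\xi_T)\le1+\operatorname{gw}(S')$ for all $\bar x\in X$.*

*Proof.* For $p\in\mathbb N$, take a finite $1/p$-net $\Gamma^p\subset\Gamma$. Let $r_p$ be the function of Lemma 3.1 for $h_{\Gamma^p}$ and the parameter $p$. By Fatou's lemma, it suffices to prove $n_\Gamma(x)\le1+\liminf_pr_p(x)$.

Suppose that $r_p(x)\le n-1$ along a subsequence. By Carathéodory's theorem,
$$x-u_p=y_p+p(y_p-P_C(y_p)),$$
where $u_p$ is a convex combination of the first components of $n$ pairs of $\Gamma^p$ that attain $h_{\Gamma^p}(y_p)$. Along a further subsequence, the pairs and weights converge, so $u_p\to u$. The displayed equation implies $P_C(x-u_p)=P_C(y_p)$. Hence
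$$y_p=P_C(x-u_p)+\frac{x-u_p-P_C(x-u_p)}{p+1}\longrightarrow y:=P_C(x-u).$$
As $h_{\Gamma^p}(y_p)\to h_\Gamma(y)$, the limiting pairs are active at $y$. So (3.3) holds. □

The next theorem says that, for almost every target, a multiplier can be supported on finitely many scenarios whenever it exists. This part needs no constraint qualification.

**Theorem 3.1. (Finite-Scenario Characterization).** *Suppose that there is a thin set $S$ such that, for each bounded set $B\subset X$, the subdifferentials $\partial g_i(\cdot,v)(y)$ with $y\in B$, $v\in\mathcal V_i$ and $1\le i\le m$ lie in a common multiple of $S$. Then there is a Haar null set $E$ such that, for $x\notin E$ and $x_0=P_K(x)$, the following are equivalent.*

(i) *$x_0=P_C(x-\lambda l)$ for some $\lambda\ge0$ and $l\in\partial G(x_0)$ with $\lambda G(x_0)=0$.*

(ii) *$N(x)<\infty$.*

*Both hold if the robust Slater condition is satisfied and $\{C,D\}$ has the strong CHIP at $x_0$.*

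*Proof.* Assume (2.2). For $R\in\mathbb N$, let $\Gamma_R$ consist of $(0,0)$ and all pairs $(Rl,Rb)$ such that
$$l\in RS,\qquad|b|\le R,\qquad\langle l,\cdot\rangle-b\le g_i(\cdot,v)\ \text{ on }X\ \text{ for some }i\text{ and }v\in\mathcal V_i.\tag{3.4}$$
This set is compact, because $S$ and the $\mathcal V_i$ are compact and $g_i(y,\cdot)$ is continuous. Its first components lie in $T(R^2S')$. By Lemma 3.2, the Borel set
$$E:=\bigcup_R\{n_{\Gamma_R}=\infty\}$$
satisfies $\mathbb P(\bar x+\xi_T\in E)=0$ for all $\bar x$. So $E$ is Haar null.

[(i) $\Rightarrow$ (ii)]. Let $G_+=\max\{G,0\}$, and let $B$ be the unit ball about $x_0$. Clearly $0\le h_{\Gamma_R}\le RG_+$. Given $y\in B$, choose $(i,v)$ with $g_i(y,v)=G(y)$, take $l'\in\partial g_i(\cdot,v)(y)$, and put $b'=\langle l',y\rangle-G(y)$. The hypothesis makes $G$ Lipschitz on $B$. Therefore $(l',b')$ satisfies (3.4) for all large $R$, uniformly in $y\in B$. For such $R$ we have $h_{\Gamma_R}=RG_+$ on $B$.

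Take also $R\ge\lambda$. Then $\langle\lambda l,y-x_0\rangle\le\lambda G(y)\le RG_+(y)$ for all $y$, so $\lambda l\in\partial h_{\Gamma_R}(x_0)$. By (i), $x_0$ minimizes $\frac12\|\cdot-x\|^2+h_{\Gamma_R}$ over $C$. Since $x\notin E$, (3.3) holds with $y=x_0$.

Discard the pair $(0,0)$ if it occurs. Every other active pair $(Rl_j,Rb_j)$ satisfies
$$0=\langle l_j,x_0\rangle-b_j\le g_{i_j}(x_0,v_j)\le0,$$
with $(i_j,v_j)$ as in (3.4). Thus $g_{i_j}(x_0,v_j)=0$ and $l_j\in\partial g_{i_j}(\cdot,v_j)(x_0)$, which gives (1.1).

[(ii) $\Rightarrow$ (i)]. If $N(x)=0$, take $\lambda=0$. Otherwise $G(x_0)=0$, and every $l_j$ in (1.1) lies in the convex set $\partial G(x_0)$.

Finally, the strong CHIP at $x_0$ and (2.1) give (i). □

To verify thinness we use dyadic piecewise-polynomial approximation, as in [2].

**Lemma 3.3.** *If $\mathcal V\subset\mathbb R^k$ is compact and $a:\mathcal V\to X$ is of class $C^s$ with $s>k/2$, then $a(\mathcal V)$ is thin.*

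*Proof.* We may assume that $\mathcal V=[0,1]^k$. Let $d<s\le d+1$. Below, $M$ denotes constants independent of $n$.

For a dyadic cube $Q$ of side $2^{-n}$ with centre $v_Q$, let $\pi_Q$ be the Taylor polynomial of $a$ of degree $d$ at $v_Q$. Then $\|a-\pi_Q\|\le M2^{-ns}$ on $Q$. Let $Q^-$ be the parent of $Q$, with $\pi_{Q^-}=0$ when $n=0$. By equivalence of norms on polynomials of degree at most $d$,
$$\pi_Q(v)-\pi_{Q^-}(v)=\sum_{|\alpha|\le d}\big(2^n(v-v_Q)\big)^\alpha f_{Q,\alpha},\qquad\|f_{Q,\alpha}\|\le M2^{-ns}.$$
Fix $0<\eta<s-k/2$. Index the basis of $\ell^2$ by the pairs $(Q,\alpha)$, and put $Te_{Q,\alpha}=2^{n\eta}f_{Q,\alpha}$. Then
$$\sum_{Q,\alpha}\|Te_{Q,\alpha}\|^2\le M\sum_n2^{n(k+2\eta-2s)}<\infty,$$
so $T$ is Hilbert–Schmidt.

For each $v$, choose nested dyadic cubes $Q_n\ni v$ of side $2^{-n}$, and put
$$c(v)=\sum_n\sum_{|\alpha|\le d}2^{-n\eta}\big(2^n(v-v_{Q_n})\big)^\alpha e_{Q_n,\alpha}.$$
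Telescoping gives $Tc(v)=a(v)$. The expected maximum modulus of $2^{nk}$ standard normal variables is at most $M\sqrt{n+1}$. Hence $\operatorname{gw}(c(\mathcal V))\le M\sum_n2^{-n\eta}\sqrt{n+1}<\infty$. □

**Theorem 3.2. (Smooth Data Uncertainty).** *Let*
$$g_i(y,v)=F_i\big(\langle a_{i1}(v),y\rangle,\dots,\langle a_{iq}(v),y\rangle,v\big),$$
*where $F_i:\mathbb R^q\times\mathcal V_i\to\mathbb R$ is continuous and is convex on $\mathbb R^q$ for each $v$, and the $a_{ij}$ are of class $C^{s_i}$ with $s_i>k_i/2$. Suppose that the robust Slater condition holds and that $\{C,D\}$ has the strong CHIP. Then, for all $x$ outside a Haar null set, a point $x_0\in K$ equals $P_K(x)$ if and only if (1.1) holds for some finite $N$.*

*In particular, this applies to $g_i(y,v)=\langle a_i(v),y\rangle-\beta_i(v)$ with $a_i$ of class $C^{s_i}$ and $\beta_i$ continuous.*

*Proof.* The subgradients of $g_i(\cdot,v)$ at $y$ have the form $\sum_j\theta_ja_{ij}(v)$, where $\theta$ is a subgradient of $F_i(\cdot,v)$ at the corresponding point. As $F_i$ is bounded on bounded sets, $\theta$ stays bounded when $y$ does. By Lemma 3.3, the absolutely convex hull of $\bigcup_{i,j}a_{ij}(\mathcal V_i)$ is thin. Theorem 3.1 applies. □

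**Remark 3.1. (Exact Discretization after a Small Perturbation)** The Gaussian vector $\xi_T$ constructed for Theorem 3.2 depends only on the maps $a_{ij}$, and not on $C$ or the $F_i$. It may be multiplied by any $\sigma>0$. So, for every $\bar x$, the robust best approximation to $\bar x+\sigma\xi_T$ is almost surely the exact solution of a problem with finitely many scenarios.

Conversely, if $C$ contains a Slater point, the Kuhn–Tucker theorem turns any exact finite discretization into (1.1). All our counterexamples have such a point. Their exceptional targets therefore admit no exact finite discretization.

## 4 Sharpness of the Assumptions

Both results of this section come from one projection problem on a tree.

Let $\mathcal T$ be the set of finite words over a finite or countable alphabet. Write $\tau'\succeq\tau$ if $\tau'$ extends or equals $\tau$. Fix weights with $\varepsilon_0=1$ and $0<\varepsilon_{n+1}\le\varepsilon_n/2$. In $X=\ell^2(\mathcal T)$, put
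$$A_\tau=\sum_{\tau'\preceq\tau}\varepsilon_{|\tau'|}e_{\tau'},\qquad K_{\mathcal T}=\{y:\langle A_\tau,y\rangle\le0,\ \forall\tau\in\mathcal T\}.$$
For an infinite word $\omega$, with initial segments $\omega|n$, put $A_\omega=\lim_nA_{\omega|n}$. Let $\|\xi\|_\tau$ be the norm of the restriction of $\xi$ to $\{\tau':\tau'\succeq\tau\}$.

A *binary subtree* is a set $\mathcal S\subset\mathcal T$ that contains the empty word, is closed under initial segments, and contains exactly two children of each of its words. To it we attach
$$\zeta_{\mathcal S}=\Big(2-8\sum_{n\ge1}\varepsilon_n^2\Big)e_\emptyset+8\sum_{\tau\in\mathcal S\setminus\{\emptyset\}}\varepsilon_{|\tau|}e_\tau.$$
This vector lies in $X$, because $\sum_n2^n\varepsilon_n^2<\infty$. Its role is to confine the multiplier to $\mathcal S$, where the multiplier is then forced to split indefinitely.

**Lemma 4.1.** *Let $\mathcal S$ be a binary subtree and $\xi\in X$. Suppose that*
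$$\delta_n:=\max\{\|\xi\|_\tau/\varepsilon_{n+1}:\tau\in\mathcal S,\ |\tau|=n\}$$
*satisfies $\delta_n\le1$ for all $n\ge0$ and $\delta_n\to0$. Let $x=\zeta_{\mathcal S}+\xi$ and $u=x-P_{K_{\mathcal T}}(x)$. Then the number of words $\tau\in\mathcal S$ with $|\tau|=n$ and $u_\tau\ne0$ tends to infinity with $n$.*

*Proof.* Put $y=x-u$. Then $u\in K_{\mathcal T}^\circ$ and $\langle u,y\rangle=0$. By the bipolar theorem, $u$ is the limit of finite sums $\sum_\tau\lambda_\tau^pA_\tau$ with $\lambda^p_\tau\ge0$. So
$$\mu(\tau):=u_\tau/\varepsilon_{|\tau|}=\lim_p\sum_{\tau'\succeq\tau}\lambda_{\tau'}^p$$
is nonnegative and does not increase when $\tau$ is extended. The sums $\sum_\tau\lambda_\tau^p\langle A_\tau,y\rangle$ have nonpositive terms and tend to $0$. Hence, for $F\subset\mathcal T$,
$$\sup_{\tau\in F}\langle A_\tau,y\rangle<0\quad\Longrightarrow\quad\sum_{\tau\in F}\lambda_\tau^p\to0.\tag{4.1}$$

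We have $\sup_\tau\langle A_\tau,\zeta_{\mathcal S}\rangle=2$ and $|\langle A_\tau,\xi\rangle|\le2\varepsilon_1\le1$. Thus $x\notin K_{\mathcal T}$, and $\mu(\emptyset)^2\le\|u\|^2=\langle u,x\rangle\le3\mu(\emptyset)$. It follows that $0<\mu(\emptyset)\le3$. Also, if $\tau\in\mathcal S$, $|\tau|=n$, and $\tau'$ is a finite or infinite extension of $\tau$, then
$$|\langle A_{\tau'}-A_\tau,\xi\rangle|\le2\delta_n\varepsilon_{n+1}^2.\tag{4.2}$$

We first show that no mass leaves $\mathcal S$. Let $\tau\in\mathcal S$ have length $n$ and children $\tau_1,\tau_2\in\mathcal S$. Let $\omega$ be an infinite branch of $\mathcal S$ through $\tau$. From $y=\zeta_{\mathcal S}-u+\xi$ and (4.2),
$$\langle A_\omega-A_\tau,y\rangle\ge(8-3)\sum_{j>n}\varepsilon_j^2-2\varepsilon_{n+1}^2\ge3\varepsilon_{n+1}^2.$$
If $\tau'\succeq\tau$ has neither $\tau_1$ nor $\tau_2$ as an initial segment, then $A_{\tau'}-A_\tau$ is supported outside $\mathcal S$. As $u\ge0$, we get $\langle A_{\tau'}-A_\tau,y\rangle\le2\varepsilon_{n+1}^2$. Since $\langle A_\omega,y\rangle\le0$, it follows that $\langle A_{\tau'},y\rangle\le-\varepsilon_{n+1}^2$ for all such $\tau'$. By (4.1),
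$$\mu(\tau)=\mu(\tau_1)+\mu(\tau_2).$$

The number in the statement is therefore positive and nondecreasing in $n$. Suppose that it is eventually constant. Then there are a branch $\omega$ of $\mathcal S$ and $\lambda>0$ such that, for all large $n$, $\mu(\omega|n)=\lambda$ and $\mu$ vanishes at the sibling of $\omega|n$ in $\mathcal S$. We must have $\langle A_\omega,y\rangle=0$. Otherwise (4.1), applied to the extensions of a long initial segment of $\omega$, would give $\lambda=0$.

For large $n$, let $\omega'$ be a branch of $\mathcal S$ that first differs from $\omega$ at position $n+1$. The contributions of $\zeta_{\mathcal S}$ along the two branches agree, and $u$ vanishes along $\omega'$ beyond level $n$. By (4.2),
$$0\ge\langle A_{\omega'}-A_\omega,y\rangle\ge\lambda\sum_{j>n}\varepsilon_j^2-4\delta_n\varepsilon_{n+1}^2\ge(\lambda-4\delta_n)\varepsilon_{n+1}^2.$$
This contradicts $\delta_n\to0$. □

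**Theorem 4.1. (Failure below the Threshold).** *Let $k\ge1$ and $0<s<k/2$. There is a map $a:[0,1]^k\to X=\ell^2$ of class $C^s$ such that, for $C=X$ and the single constraint $g(y,v)=\langle a(v),y\rangle$, the robust Slater condition holds and $\{x:N(x)=\infty\}$ is not Haar null.*

*Proof.* Fix $\sigma\in(s,k/2)$. Take $L$ so large that $\varepsilon:=(2L)^{-\sigma}$ satisfies $\varepsilon\le1/2$ and $L^k\varepsilon^2\ge4$. Use the alphabet $\{1,\dots,L^k\}$ and the weights $\varepsilon_n=\varepsilon^n$. Put
$$a(v)=\sum_{w\in\mathcal T}\varepsilon^{|w|}\psi_w(v)e_w.$$
By (B1) and (B2), the part of this sum with $|w|=n$ has derivatives of order $j$ bounded by $c_j(2L)^{n(j-\sigma)}$. Interpolating between consecutive orders bounds its $C^s$ norm by a constant times $(2L)^{n(s-\sigma)}$. So $a$ is of class $C^s$.

By (B2) and (B3), $K=K_{\mathcal T}$, and $-e_\emptyset$ is a Slater point. Each $a(v)$ has at most one nonzero coordinate on each level. Hence every target in Lemma 4.1 has $N(x)=\infty$.

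Let $\nu$ be any Borel probability measure on $X$. Some ball of radius $\varepsilon/2$ has positive measure. After conditioning and translating, we may assume that $\|\xi\|\le\varepsilon/2$ for $\nu$-almost all $\xi$.

Build a random binary subtree $\mathcal S$ by choosing two children of each retained word uniformly and independently. A word of length $n$ is retained with probability $(2/L^k)^n$. Put
$$\Sigma(\mathcal S,\xi)=\sum_{\tau\in\mathcal S}\varepsilon^{-2|\tau|-2}\|\xi\|_\tau^2.$$
Since $\sum_{|\tau|=n}\|\xi\|_\tau^2\le\|\xi\|^2$, we have
$$\mathbb E_{\mathcal S}\,\Sigma(\mathcal S,\xi)\le\frac{\|\xi\|^2}{\varepsilon^2}\sum_{n\ge0}\Big(\frac2{L^k\varepsilon^2}\Big)^n\le\frac12.$$
By Fubini's theorem and Markov's inequality, there is an $\mathcal S$ for which $B=\{\xi:\Sigma(\mathcal S,\xi)\le1\}$ has $\nu(B)\ge1/2$. Every $\xi\in B$ satisfies $\sum_n\delta_n^2\le1$. By Lemma 4.1, $N=\infty$ on $\zeta_{\mathcal S}+B$. □

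In Theorem 3.2, each scenario constraint depends on finitely many linear functionals. Smoothness in $v$ cannot compensate for dropping this restriction.

**Theorem 4.2. (Failure for General Convex Constraints).** *There is a function $g:\ell^2\times[0,1]\to\mathbb R$ with the following properties.*

(i) *Each $g(\cdot,v)$ is sublinear and $2$-Lipschitz, and the robust Slater condition holds.*

(ii) *Each $g(y,\cdot)$ is $C^\infty$, with $|\partial_v^jg(y,v)|\le c_j\|y\|$ for all $j$.*

(iii) *For $C=\ell^2$, the set $\{x:N(x)=\infty\}$ contains a translate of every compact set. In particular, it is not Haar null.*

*Proof.* Use the alphabet $\{1,2\}\times\mathbb N$ and the weights $\varepsilon_n=2^{-n^2}$. A word of length $n$ is a pair $(w,z)\in\{1,2\}^n\times\mathbb N^n$. Take the functions $\psi_w$ with $k=1$ and $L=2$, and let $w^-$ be $w$ without its last letter. Define
$$f_w(y)=\sup_{z\in\mathbb N^{|w|}}\langle A_{(w,z)},y\rangle,\qquad g(y,v)=f_\emptyset(y)+\sum_{w\ne\emptyset}\psi_w(v)\big(f_w(y)-f_{w^-}(y)\big).$$
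Since $|f_w(y)-f_{w^-}(y)|\le\varepsilon_{|w|}\|y\|$, (B1) and (B2) give (ii). By (B2), $g(\cdot,v)$ is a convex combination of at most two functions $f_w$, or a limit of such functions. Together with $g(-e_\emptyset,v)=-1$, this gives (i). By (B3), $K=K_{\mathcal T}$.

Let $B$ be compact. As $N$ is invariant under positive scaling, we may assume that $\|\xi\|\le\varepsilon_1$ on $B$. Let $U_{n,j}$ be the set of words $(w,z)$ of length at least $n$ with $z_n=j$. For fixed $n$, these sets are disjoint. By compactness, there is $z_n^*$ such that every $\xi\in B$ has norm at most $\varepsilon_{n+1}/n$ on $U_{n,z_n^*}$.

Let $\mathcal S$ consist of the words $(w,z)$ in which $z$ is an initial segment of $(z_n^*)$. Then $\mathcal S$ is a binary subtree, and Lemma 4.1 applies to every $\xi\in B$.

The function $g(\cdot,v)$ depends only on the coordinates $(w,z)$ with $\psi_w(v)>0$. So each of its subgradients is nonzero on at most one word of $\mathcal S$ of each length. Hence $N=\infty$ on $\zeta_{\mathcal S}+B$. Finally, every Borel probability measure on $\ell^2$ gives positive mass to some compact set. □

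## 5 Shape-Preserving Interpolation under Nonlinear Uncertainty

For a target $\bar x\in L^2[0,1]$, consider the robust interpolation problem
$$\begin{aligned}(RSP)\qquad\min_{y\in L^2[0,1]}\ &\|y-\bar x\|\\ \text{s.t. }\ &\langle a_i(v),y\rangle\le\beta_i(v),\quad\forall v\in\mathcal V_i,\ i=1,\dots,m,\\ &\langle h_j,y\rangle=d_j,\quad j=1,\dots,r,\\ &y\ge0\ \text{ a.e.}\end{aligned}$$
For data that are affine on ellipsoids or boxes, positive-part formulas for the solution are given in [9, Section 4]. The next theorem provides one for nonlinear data on arbitrary compact sets. We write $[z]_+=\max\{z,0\}$.

**Theorem 5.1. (Smooth Nonlinear Uncertainty).** *Let each $\beta_i$ be continuous and each $a_i:\mathcal V_i\to L^2[0,1]$ be of class $C^{s_i}$ with $s_i>k_i/2$. Suppose that some $x^*\in L^2[0,1]$ with $x^*>0$ a.e. satisfies the equalities and satisfies all the uncertain inequalities strictly. Then, for $\bar x$ outside a Haar null set, a feasible $x_0$ solves $(RSP)$ if and only if*
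$$x_0=\Big[\bar x-\sum_{n=1}^N\lambda_na_{i_n}(v_n)-\sum_{j=1}^r\mu_jh_j\Big]_+\tag{5.1}$$
*for some finite $N$, $\lambda_n\ge0$, $\mu_j\in\mathbb R$ and $v_n\in\mathcal V_{i_n}$ with $\langle a_{i_n}(v_n),x_0\rangle=\beta_{i_n}(v_n)$.*

*Proof.* Let $C=\{y\ge0:\langle h_j,y\rangle=d_j,\ j=1,\dots,r\}$. This set contains an a.e. positive function. By the quasi-relative interior multiplier theorem [3], a point $y\in C$ therefore equals $P_C(z)$ exactly when $y=[z-\sum_j\mu_jh_j]_+$ for some $\mu\in\mathbb R^r$. Since $x^*\in C$ is a Slater point, the strong CHIP holds. Apply Theorem 3.2. □

**Remark 5.1. (Uncertain Sensor Position)** Let $a(v)$ be the restriction to $[0,1]$ of $\varphi(\cdot-v)$, where $\varphi$ lies in the Sobolev space $H^s(\mathbb R)$ and $1/2<s\le1$. Plancherel's theorem gives $\|a(v)-a(v')\|\le c|v-v'|^s$. Such data therefore meet the smoothness hypothesis of Theorem 5.1.

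A window with a sharp uncertain edge lies exactly at the threshold, since $\|1_{[0,v]}-1_{[0,v']}\|=|v-v'|^{1/2}$. For it the conclusion fails.

**Theorem 5.2. (Uncertain Endpoint).** *Consider $(RSP)$ with no equalities and the single uncertain constraint*
$$\int_0^vy(t)\,dt\le v,\qquad v\in[\tfrac12,1].$$
*The function $x^*\equiv\frac12$ is positive and strictly feasible. However, the targets for which the solution has no representation (5.1) do not form a Haar null set.*

*Proof.* Let $\nu$ be a Borel probability measure on $L^2[0,1]$. By the Lebesgue differentiation theorem and Fubini's theorem, some $v^*\in(\frac12,1)$ is a Lebesgue point of $\nu$-almost every $\xi$. Denote the Lebesgue value by $\xi(v^*)$. Egorov's theorem gives a Borel set $B$ with $\nu(B)>0$, a constant $M$, and a bounded nondecreasing function $\eta$ with $\eta(0+)=0$, such that
$$\|\xi\|\le M,\qquad|\xi(v^*)|\le M,\qquad\int_{\{t\in[0,1]:\,|t-v^*|<h\}}|\xi(t)-\xi(v^*)|\,dt\le h\eta(h)$$
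for all $\xi\in B$ and $h>0$.

Choose $h_0>0$ with $\eta(h_0)<1$, and let $M'=\max\{M+1,M^2/h_0\}$. Put $\chi(h)=2\eta(2h)+h$, so that $\int_0^h\chi>h\eta(h)$. Define
$$\zeta(t)=M'+\chi(v^*-t)\quad(t<v^*),\qquad\zeta(t)=-M'\quad(t>v^*).$$
Fix $\xi\in B$, and put $\bar x=\zeta+\xi$ and $p=M'+\xi(v^*)\ge1$. To the left of $v^*$ we have
$$\frac1h\int_{v^*-h}^{v^*}\bar x>p\quad(0<h\le v^*),\qquad\lim_{h\downarrow0}\frac1h\int_{v^*-h}^{v^*}|\bar x-p|=0.\tag{5.2}$$
To the right we have
$$\int_{v^*}^{v^*+h}[\bar x]_+<h\qquad(0<h\le1-v^*).\tag{5.3}$$
Indeed, for $h\le h_0$ the integral is at most $h\eta(h)$, and for $h>h_0$ it is at most $\|\xi\|^2/M'\le h_0$.

Suppose that the solution is $x_0=[\bar x-\sum_{n=1}^N\lambda_n1_{[0,v_n]}]_+$, with $\lambda_n\ge0$ and active scenarios $v_1<\dots<v_N$. Put $v_0=0$ and $Y(v)=\int_0^v(x_0-1)$. Then $Y\le0$ on $[\frac12,1]$, and $Y(v_n)=0$ for $0\le n\le N$.

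Since $x_0\le[\bar x]_+$, (5.3) gives $Y(v)<Y(v^*)\le0$ for $v>v^*$. So $v_N\le v^*$. If $v_N<v^*$, then $x_0\ge\bar x$ on $(v_N,v^*)$, and (5.2) gives $Y(v^*)>0$, which is impossible. Hence $N\ge1$, $v_N=v^*$, and $x_0=[\bar x-\lambda_N]_+$ on $(v_{N-1},v^*)$.

For small $h$ we have $Y(v^*-h)\le0=Y(v^*)$, so the mean of $x_0$ over $(v^*-h,v^*)$ is at least $1$. The limit in (5.2) now gives $p-\lambda_N\ge1$. By the strict inequality in (5.2), the mean of $x_0$ over $(v_{N-1},v^*)$ then exceeds $1$. This contradicts $Y(v_{N-1})=Y(v^*)$. Thus (5.1) fails for every target in $\zeta+B$. □

## 6 Conclusion and Further Research

For uncertain linear constraints in a separable Hilbert space, under the robust Slater condition and the strong CHIP, smoothness of order greater than half the number of uncertain parameters gives a finite-scenario multiplier characterization for almost every target. No concavity is needed, and no smaller threshold is valid. With one uncertain parameter the answer is complete: $C^s$ data guarantee the conclusion if and only if $s>1/2$.

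We have not decided the endpoint $s=k/2$ for $k\ge2$. There the Hilbert–Schmidt series in Lemma 3.3 need not converge, while the tree in Theorem 4.1 no longer has enough branches. It would also be useful to know which convex constraints of infinite rank, such as quadratic ones, retain the property. Theorem 4.2 shows that smoothness in the uncertain parameter alone does not ensure it.

## References

[1] A. Ben-Tal, L. El Ghaoui and A. Nemirovski, Robust Optimization, Princeton University Press, Princeton, 2009.

[2] M. Sh. Birman and M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Math. USSR-Sb.,* **2** (1967), 295-317.

[3] J. M. Borwein and A. S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, *Math. Program.,* **57** (1992), 15-48.

[4] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss, On representer theorems and convex regularization, *SIAM J. Optim.,* **29** (2019), 1260-1281.

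[5] J. P. R. Christensen, On sets of Haar measure zero in abelian Polish groups, *Israel J. Math.,* **13** (1972), 255-260.

[6] F. Deutsch, Best Approximation in Inner Product Spaces, Springer, New York, 2001.

[7] C. Geiersbach and R. Henrion, Optimality conditions in control problems with random state constraints in probabilistic or almost-sure form, arXiv:2306.03965, 2023.

[8] B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.,* **27** (1992), 217-238.

[9] V. Jeyakumar, J. H. Wang and G. Li, Lagrange multiplier characterizations of robust best approximations under constraint data uncertainty, *J. Math. Anal. Appl.,* **393** (2012), 285-297.

[10] V. L. Levin, Application of E. Helly's theorem to convex programming, problems of best approximation and related questions, *Math. USSR-Sb.,* **8** (1969), 235-247.

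[11] M. B. McCoy and J. A. Tropp, From Steiner formulas for cones to concentration of intrinsic volumes, *Discrete Comput. Geom.,* **51** (2014), 926-963.

[12] M. Meyer and M. Woodroofe, On the degrees of freedom in shape-restricted regression, *Ann. Statist.,* **28** (2000), 1083-1104.

[13] A. Shapiro, Semi-infinite programming, duality, discretization and optimality conditions, *Optimization,* **58** (2009), 133-161.

[14] B. S. Tsirelson, A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location, I–III, *Theory Probab. Appl.,* **27** (1983), 411-418; **30** (1986), 820-828; **31** (1986), 470-483.

[15] R. A. Vitale, The Wills functional and Gaussian processes, *Ann. Probab.,* **24** (1996), 2172-2178.

[16] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.,* **1** (1935), 514-517.

[17] C. Zălinescu, Convex Analysis in General Vector Spaces, World Scientific, 2002.
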